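# The Sharp Quadratic Convergence Constant of the Levenberg-Marquardt Method for Phase Retrieval from Order $n\log n$ Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Levenberg-Marquardt (LM) method for recovering a unit vector in $\mathbb C^n$ from $m$ noiseless complex Gaussian intensity measurements. Ma, Liu and Wen proved local quadratic convergence with a constant of order $\sqrt n$. We determine the best constant as $n\to\infty$ with $c_0n\log n\le m=o(n\log^{4/3}n)$, where $c_0$ is a large absolute constant. The LM equation is solved exactly with regularization parameter $\theta\sqrt f$, where $f$ is the least squares objective and $0\le\theta\le1$. This includes the Gauss-Newton method. With probability tending to one, the best constant on the ball of radius $n^{-1/2}$ is asymptotic to $Q=\sqrt{n\log n}/(m/n+2\log n)$. Our main result is that the algorithm finds this worst case by itself. From the standard, untruncated spectral initialization, the error aligns with a single sampling vector, and every step after the first $8\log\log n$ has quadratic ratio $(1+o(1))Q$. Thus, for $m$ of order $n\log n$, the known constant can be improved by a factor of order $\sqrt{\log n}$ and no more, even along the actual trajectory.

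**Key words.** Phase retrieval, Levenberg-Marquardt method, Gauss-Newton method, quadratic convergence, lower bound, leave-one-out analysis

**AMS subject classification.** 65K05, 90C26, 90C30, 94A20

## 1. Introduction

Phase retrieval asks for a vector $x\in\mathbb C^n$, up to a global phase, given sampling vectors $a_r$ and the intensities
$$y_r=|a_r^*x|^2,\qquad r=1,\dots,m.\tag{1.1}$$
A standard approach is the nonlinear least squares problem
$$\min_{z\in\mathbb C^n}\ f(z)=\frac1{2m}\sum_{r=1}^m\big(|a_r^*z|^2-y_r\big)^2.\tag{1.2}$$
In this section $\|x\|=1$, and $d_k$ is the distance from the $k$th iterate to the solution set.

For Gaussian sampling with $m\ge c_0n\log n$, Candès, Li and Soltanolkotabi [2] proved that gradient descent converges linearly from a spectral initial point. Ma, Liu and Wen [9] combined the same initialization with an LM method. Their regularization rule has two stages. The second operates within distance $1/(14\sqrt n)$ of the solutions and uses $\mu_k=\sqrt{f(z_k)}$. There they obtain
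$$d_{k+1}\le c_2d_k^2,\qquad c_2=4.28+5.56\sqrt n.\tag{1.3}$$
Their experiments use $\mu_k=\sqrt{f(z_k)}$ from the first step.

Other results suggest that the factor $\sqrt n$ might be an artifact of a uniform analysis. Gao and Xu [5] obtained a dimension-free constant for the Gauss-Newton (GN) method on real signals, with fresh measurements at every step. Without resampling, Huang [6] proved that the GN iterates from a spectral initial point satisfy $d_{k+1}\le2d_k^2+\epsilon_0d_k$ when $m\ge C\epsilon_0^{-4}n\log^3n$. For coded diffraction patterns, Huang and Wang [7] obtained a dimension-free constant with resampling, and one of order $\sqrt n$ without it. The prox-linear method for the $\ell_1$ loss has a dimension-free constant without resampling [3]. We know of no lower bound for the constant along the LM or GN trajectory.

We show that the dependence on the dimension is real, and we compute it. Suppose that $c_0n\log n\le m=o(n\log^{4/3}n)$ and that the LM equation is solved exactly with $\mu_k=\theta\sqrt{f(z_k)}$, $0\le\theta\le1$. Put
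$$Q=\frac{\sqrt{n\log n}}{m/n+2\log n}.\tag{1.4}$$
With probability $1-o(1)$, inequality (1.3) holds with $c_2=(1+o(1))Q$ on the whole ball of radius $n^{-1/2}$ (Theorem 3.1). Moreover, the iterates from the spectral initialization of [2, 9] satisfy
$$d_{k+1}=(1+o(1))\,Q\,d_k^2\qquad\text{for all }k\ge8\log\log n$$
(Theorem 4.1). For $m=\kappa n\log n$ with fixed $\kappa\ge c_0$, the constant is $(\kappa+2)^{-1}\sqrt{n/\log n}$. In our range of $m$, therefore, a dimension-free estimate of the form in [6] cannot hold without its linear term. This range contains the sample size of [9], but not the larger one of [6].

The reason is that the spectral initial point is slightly biased toward the sampling vectors with large observations. An LM step essentially squares each coordinate $a_r^*(z-x)$ of the error. These biases are negligible in norm at first, but they decay more slowly than the rest of the error, and finally one of them dominates.

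Several ingredients have precedents. Selection by repeated squaring is the mechanism of the tensor power method [1, 11]. Liu, Wang and Wu [8] used a displacement along the sampling vector with the largest observation to disprove local convexity for real data with $m=o(n\log n)$. Their point is chosen adversarially, whereas ours is produced by the algorithm. Leave-one-out sequences go back to work such as [4], and were used for phase retrieval in [10, 6] to obtain upper bounds. A lower bound requires two further steps. We expand the iteration with errors that are small relative to a doubly exponentially small quantity, and we exclude ties between competing coordinates by shifting one observation.

Section 2 states the model and the algorithm. Section 3 proves the upper bound, and Section 4 proves that the trajectory attains it. Section 5 lists open questions.

## 2. Preliminary

### 2.1. Problem Statement

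**Assumption 2.1.** *The signal $x\ne0$ is deterministic, the vectors $a_r\sim\mathcal N(0,I/2)+\mathrm i\mathcal N(0,I/2)$ are independent, and (1.1) holds without noise. As $n\to\infty$,*
$$c_0n\log n\le m=o(n\log^{4/3}n),$$
*where $c_0$ is a sufficiently large absolute constant.*

Let $\mathbf{dist}(z,x)=\min_\phi\|z-e^{\mathrm i\phi}x\|$. We regard $\mathbb C^n$ as a real space with inner product $\langle p,p'\rangle=\operatorname{Re}p^*p'$. Operators are real-linear, $\|\cdot\|_F$ is their Frobenius norm, and $p\otimes p$ is the operator $p\langle p,\cdot\rangle$. We write $p[j]=a_j^*p$. The Wirtinger gradient and the GN operator are
$$g(z)=\frac1m\sum_j(|z[j]|^2-y_j)z[j]a_j,\qquad \Psi(z)=\frac2m\sum_j(z[j]a_j)\otimes(z[j]a_j).$$

### 2.2. The LM Algorithm

Fix $\theta\in[0,1]$ and define
$$\mathrm{LM}(z)=z-(\Psi(z)+\mu I)^\dagger g(z),\qquad\mu=\theta\sqrt{f(z)}.\tag{2.1}$$
This is the LM step of [9], written without the conjugate variables. The value $\theta=1$ is the one used in the experiments of [9], and $\theta=0$ gives the minimum-norm GN step of [5, 6].

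**Algorithm 1: The LM method with spectral initialization**

1. Let $z_0$ be a leading eigenvector of $Y=\frac1m\sum_jy_ja_ja_j^*$, scaled so that $\|z_0\|^2=n\sum_jy_j/\sum_j\|a_j\|^2$.
2. For $k=0,1,\dots$, set $z_{k+1}=\mathrm{LM}(z_k)$.

The error is $h_k=e^{-\mathrm i\arg(x^*z_k)}z_k-x$, so that $\|h_k\|=\mathbf{dist}(z_k,x)$.

### 2.3. Notation for the Proofs

By homogeneity we take $\|x\|=1$. Multiplying $a_j$ by a phase does not affect the algorithm. We may therefore write
$$a_j=t_jx+b_j,\qquad t_j=\sqrt{y_j},$$
where the $y_j$ are standard exponential variables, the $b_j$ are standard complex Gaussian vectors in $\{p:x^*p=0\}$, and all of them are independent. Put
$$\ell=\log m,\quad\alpha=\frac mn,\quad\kappa=\frac\alpha\ell,\quad\beta=\frac{\sqrt\ell}\alpha,\quad\gamma(s)=\frac s{\alpha+2|s|^2}\quad(s\in\mathbb C).$$

The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. A small absolute constant $\epsilon$ is chosen after them, $c_0$ is chosen after $\epsilon$, and $n$ is large. Every $o(1)$ is bounded by a deterministic null sequence that is independent of all indices, unless an index is declared fixed. For vectors and operators these symbols refer to the norm. Assumption 2.1 gives
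$$\beta\sqrt\ell=\kappa^{-1}\le\epsilon,\qquad\kappa^2\alpha^{-1/2}=o(1),\qquad Q=(1+o(1))\sqrt n\,\gamma(\sqrt\ell)\asymp\beta\sqrt n.\tag{2.2}$$
The function $\gamma$ is increasing on $[0,3\sqrt\ell]$.

For $J\subset[m]=\{1,\dots,m\}$, the symbols $f_J,g_J,\Psi_J$ denote the sums restricted to $J$, with the normalization unchanged, and $\mathrm{LM}_J$ is the corresponding step. With $z=x+h$, define
$$H_J(h,\mu)=\Psi_J(z)+\mu I+\mathrm iz\otimes\mathrm iz,\qquad q_J(h)=\frac1m\sum_{j\in J}|h[j]|^2z[j]a_j,$$
$$|p|_J=\max_{j\in J}|p[j]|,\qquad E_J(p)=\|p\|+\beta|p|_J.$$
We drop the subscript from $H,q,E$ when $J=[m]$, and put $H_0=H(0,0)$. Its expectation is $I+3x\otimes x$.

Call $h$ *admissible* if $\operatorname{Im}x^*h=0$, $\|h\|\le\epsilon$ and $|h|_{[m]}\le\sqrt\ell$. Admissible vectors form a convex set on which $E\le2\epsilon$. Phase alignment is the map
$$N(w)=e^{-\mathrm i\arg(1+x^*w)}(x+w)-x.$$
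On $\|w\|\le1/2$ its first two derivatives are bounded and $\|N(w)\|\le\|w\|$. Also, $N'(0)=I-\mathrm ix\otimes\mathrm ix$.

## 3. Analysis of the LM Step near the Solution

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $\theta\in[0,1]$. With probability $1-o(1)$, every $z$ with $\mathbf{dist}(z,x)\le\|x\|/\sqrt n$ satisfies*
$$\mathbf{dist}(\mathrm{LM}(z),x)\le(1+o(1))\frac Q{\|x\|}\mathbf{dist}(z,x)^2.$$

### 3.1. Lemmas for the Proof

**Lemma 3.2.** *Properties (R1)–(R3) hold with probability $1-o(1)$, and (R4) holds with probability at least $1-m^{-5}$.*

- **(R1)** $|\max_jy_j-\ell|\le\sqrt\ell$, $\ \#\{j:y_j>\epsilon\ell\}\le3m^{1-\epsilon}$, *and* $|\frac1m\sum_jy_j-1|\le\alpha^{-1/2}$.
- **(R2)** $|a_j^*a_r-n\delta_{jr}|\le C\sqrt{n\ell}$ *for all $j,r$, and* $\|\sum_{j\in J}a_ja_j^*\|\le C(n+|J|\log(em/|J|))$ *for all nonempty $J$.*
- **(R3)** *Both $Y-I-xx^*$ and $H_0-I-3x\otimes x$ have operator norm at most $\epsilon$ and Frobenius norm at most $\sqrt n\,\ell^{-1/4}$. Moreover, $\|Yx-2x\|\le C\alpha^{-1/2}$.*
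- **(R4)** *For all $S\subset[m]$ with $|S|\le n^{1/4}$ and all $c\in\mathbb R^S$, the operator $T=H_{[m]\setminus S}(0,0)-I$ satisfies* $\|T\sum_{j\in S}c_ja_j\|\le C(\|T\|_F+\sqrt{|S|\ell}\,\|T\|)\|c\|$.

*Proof.* Property (R1) is elementary. Property (R2) follows from Bernstein's inequality, the norm bound for Gaussian matrices [12, Theorem 4.4.5], and union bounds.

For (R3) we use [9, Lemma 4.2], which is based on [2, Lemma 7.4]. It says that for $\delta>0$ and $m\ge c(\delta)n\log n$, the $2n\times2n$ Wirtinger form of the GN matrix at a fixed unit vector is within $\delta$ of its mean, with probability at least $1-10e^{-cn}-8/n^2$. Its upper left block is $Y$, so this gives both operator norm bounds. The squared Frobenius norms have expectation $O(n^2/m)$, and Markov's inequality applies. Finally, $Yx=\frac1m\sum_jy_j^2x+\frac1m\sum_jt_j^3b_j$. The first coefficient is $2+O(\alpha^{-1/2})$ with probability $1-o(1)$, and the last sum is conditionally Gaussian with coordinate variance $m^{-2}\sum_jy_j^3$.

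For (R4), fix $S$ and a unit vector $c$. The standard Gaussian vector $\sum c_jb_j$ is independent of $T$. Outside an event of probability $m^{-20|S|}$, we have $|\sum c_jt_j|\le C\sqrt{|S|\ell}$, and Gaussian concentration gives the stated bound. Take a union over $S$ and over a $\frac12$-net of at most $5^{|S|}$ unit vectors. □

From now on we assume (R1)–(R4). By (R2),
$$\frac1m\sum_j|p[j]|^2\le C\|p\|^2,\qquad\Big\|\frac1m\sum_jc_ja_j\Big\|^2\le\frac Cm\sum_j|c_j|^2,\qquad E(p)\le C\beta\sqrt n\|p\|.\tag{3.1}$$

**Lemma 3.3.** *Let $h$ be admissible, $z=x+h$, and $\omega_j=t_j+|z[j]|$. Let $\lambda_j:\mathbb C\to\mathbb C$ be real-linear maps with $\|\lambda_j\|\le\omega_j|p[j]|$ for some $p\in\mathbb C^n$. For every $J$, the operator $T\Delta=\frac1m\sum_{j\in J}\lambda_j(\Delta[j])a_j$ satisfies*
$$\|T\|\le CE_J(p),\qquad\|T\|_F\le C\sqrt n\|p\|.$$
*In particular, $\|q_J(h)\|\le CE_J(h)\|h\|$.*

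*Proof.* For weights $\chi_j\ge0$, write $\|\chi\|_s=(\frac1m\sum\chi_j^s)^{1/s}$. The fraction of weights above a level $v$ is at most $\min\{1,(\|\chi\|_{4/3}/v)^{4/3}\}$. Integrating (R2) over the level sets gives
$$\Big\|\frac1m\sum_j\chi_ja_ja_j^*\Big\|\le C\big(\alpha^{-1}\max_j\chi_j+\|\chi\|_{4/3}\big).\tag{3.2}$$
Let $W=\|\frac1m\sum\omega_j^2a_ja_j^*\|$. Testing on $x$ and $z$ gives $\|\omega\|_4^4\le CW$. Since $\omega_j\le C\sqrt\ell$, (3.2) gives $W\le C(1+\|\omega\|_4^2)$. Hence $W$ and $\|\omega\|_4$ are bounded.

By Cauchy-Schwarz, $\|T\|$ is at most the left side of (3.2) with $\chi_j=\omega_j|p[j]|\mathbf 1_{j\in J}$. Hölder's inequality gives $\|\chi\|_{4/3}\le C\|p\|$, which proves the first bound. By (3.1),
$$\|T\|_F^2\le\frac Cm\sum_j\omega_j^2|p[j]|^2\|a_j\|^2\le CnW\|p\|^2.\qquad\square$$

**Lemma 3.4.** *Let $J$ omit at most one index, let $h$ be admissible, and let $0\le\mu\le3\|h\|$. Then*
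$$\tfrac12I\preceq H_J(h,\mu)\preceq5I,\qquad\|H_J(h,\mu)-I\|_F\le C\sqrt n(\ell^{-1/4}+\|h\|),$$
*and $\frac12\|h\|^2\le f_J(x+h)\le5\|h\|^2$. For $\mu=\theta\sqrt{f_J(x+h)}$ we have $\mathrm{LM}_J(x+h)=x+w$, where*
$$w=H_J(h,\mu)^{-1}(\mu h+q_J(h)),\qquad\|w\|\le CE_J(h)\|h\|,\qquad N(w)=w+O(\|h\|\|w\|).\tag{3.3}$$

*Proof.* For admissible $h$ and $\hat h$, apply Lemma 3.3 to the derivative of $\Psi_J$ along the segment between them. This gives
$$\|H_J(h,\mu)-H_J(\hat h,\hat\mu)\|\le CE_J(h-\hat h)+|\mu-\hat\mu|,\tag{3.4}$$
and the bound $C\sqrt n(\|h-\hat h\|+|\mu-\hat\mu|)$ in Frobenius norm. Omitting one index changes $H_0$ by a rank-one operator of norm at most $3\epsilon$. The bounds on $H_J$ now follow from (R3). Those on $f_J$ follow from the identity $f_J(x+h)=\langle h,H_J(h/2,0)h\rangle$.

Expanding $y_j=|z[j]-h[j]|^2$ gives $g_J(z)=\Psi_J(z)h-q_J(h)$. Both $h$ and $q_J(h)$ are orthogonal to $\mathrm iz$. The orthogonal complement of $\mathrm iz$ is invariant under $\Psi_J(z)$, and there $H_J=\Psi_J+\mu I$. This proves the formula for $w$, and Lemma 3.3 bounds its norm. Since $w\perp\mathrm iz$, we have $\operatorname{Im}x^*w=-\operatorname{Im}h^*w$, which gives the last claim. □

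The next lemma describes the step explicitly.

**Lemma 3.5.** *Let $\operatorname{Im}x^*h=0$ and $0<\|h\|\le n^{-1/2}$. Put $S=\{j:|h[j]|\ge n^{2/5}\|h\|\}$ and $h_+=N(\mathrm{LM}(x+h)-x)$. The Gram matrix of $(a_j)_{j\in S}$ is $n(I+o(1))$, and*
$$h_+=\frac1n\sum_{j\in S}\gamma(t_j)|h[j]|^2a_j+o(Q\|h\|^2).\tag{3.5}$$

*Proof.* Since $|h|_{[m]}\le2$, the vector $h$ is admissible, and $H(h,\mu)=H_0+o(1)$ by (3.4). By (3.1), $|S|\le Cmn^{-4/5}\le n^{1/4}$. The claim on the Gram matrix follows from (R2) and Gershgorin's theorem.

The operator $T$ in (R4) has bounded norm, because $0\preceq T+I\preceq H_0$. It differs from $H_0-I$ by an operator of rank at most $|S|$, so $\|T\|_F=o(\sqrt n)$. Write $H_0=I+T+\frac2m\sum_{j\in S}y_j\,a_j\otimes a_j$. Then (R4) and the Gram matrix estimate give
$$H_0\sum_{j\in S}c_ja_j=\sum_{j\in S}\Big(1+\frac{2y_j}\alpha\Big)c_ja_j+o(\sqrt n\|c\|),\qquad c\in\mathbb R^S.\tag{3.6}$$
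This holds for every set $S$ of size at most $n^{1/4}$.

By Lemma 3.3, $\|\mu h+q_{[m]\setminus S}(h)\|\le C(1+\beta n^{2/5})\|h\|^2$. Replacing $z[j]$ by $t_j$ in $q_S(h)$ costs $O(\sqrt n\|h\|^2/\alpha)$. Therefore
$$\mu h+q(h)=\frac1m\sum_{j\in S}t_j|h[j]|^2a_j+o(Q\|h\|^2).$$
Apply (3.6) with $c_j=\gamma(t_j)|h[j]|^2/n$, for which $\|c\|\le C\beta\|h\|^2$, and use (3.3). □

### 3.2. Proof of Theorem 3.1

The case $h=0$ is trivial. Otherwise the Gram matrix estimate, (R1) and (2.2) give
$$\sum_{j\in S}|h[j]|^2\le(1+o(1))n\|h\|^2,\qquad\max_j\gamma(t_j)=(1+o(1))\frac Q{\sqrt n}.\tag{3.7}$$
The main term of (3.5) has norm at most $(1+o(1))\frac Qn(\sum_{j\in S}|h[j]|^4)^{1/2}$. By (3.7), this is at most $(1+o(1))Q\|h\|^2$. □

## 4. Analysis of the LM Method from the Spectral Initialization

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, let $\theta\in[0,1]$, and let $\{z_k\}$ be generated by Algorithm 1. With probability $1-o(1)$, we have $\mathbf{dist}(z_k,x)\le2^{-2^k}\|x\|$ for all $k$, and there is an index $r$ with $y_r=(1+o(1))\|x\|^2\log n$ such that, for all $k\ge8\log\log n$,*
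$$h_k\ne0,\qquad|a_r^*h_k|=(1-o(1))\|a_r\|\|h_k\|,\tag{4.1}$$
$$\mathbf{dist}(z_{k+1},x)=(1+o(1))\frac Q{\|x\|}\mathbf{dist}(z_k,x)^2.\tag{4.2}$$
*The terms $o(1)$ are uniform in $k$.*

The trajectory enters every neighborhood of the solution set, so Theorems 3.1 and 4.1 have the following consequence.

**Corollary 4.2.** *Under the same assumptions, let $\|x\|=1$. With probability $1-o(1)$, simultaneously for all $0<\delta\le n^{-1/2}$,*
$$\sup_{0<\mathbf{dist}(z,x)\le\delta}\frac{\mathbf{dist}(\mathrm{LM}(z),x)}{\mathbf{dist}(z,x)^2}=(1+o(1))Q.$$

Near the solution set, the two-stage rule of [9] is (2.1) with $\theta=1$. Under Assumption 2.1, the constant $c_2$ of [9, Theorem 4.1] can thus be lowered to $(1+o(1))Q$ and no further.

### 4.1. Lemmas for the Proof

In this subsection $r$ is an index and $J=[m]\setminus\{r\}$. A hat marks an object computed without measurement $r$. We first compare one step with and without this measurement.

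Let $h,\hat h$ be admissible. Let $x+w=\mathrm{LM}(x+h)$ and $x+\hat w=\mathrm{LM}_J(x+\hat h)$, with parameters $\mu$ and $\hat\mu$. Put
$$\Delta=h-\hat h,\quad u=h[r],\quad s=t_r+u,\quad\zeta=\big(|u|^2-2\operatorname{Re}(\bar s\,w[r])\big)s,\tag{4.3}$$
$$\Lambda=\|\Delta\|+\frac{|u|}{\sqrt n},\qquad\Lambda_1=\Lambda+\frac{|\zeta|}{\alpha\sqrt n}.$$
Define two operators, which depend only on $\hat h$ and the measurements in $J$, by
$$G=N'(\hat w)H_J(\hat h,\hat\mu)^{-1},\qquad L\Delta=G\big(\hat\mu\Delta+\dot\mu(\hat h-\hat w)+\dot q-\dot H\hat w\big).$$
Here $\dot\mu,\dot q,\dot H$ are the derivatives of $\theta\sqrt{f_J(x+\cdot)}$, $q_J$ and $H_J(\cdot,0)$ at $\hat h$ in the direction $\Delta$. We take $\dot\mu=0$ if $\hat h=0$.

**Lemma 4.3.** *We have*
$$\|w-\hat w\|\le C\big(E_J(h)+E_J(\hat h)+E_J(\hat w)\big)\Lambda+\frac{C|\zeta|}{\alpha\sqrt n},\tag{4.4}$$
$$\begin{aligned}&\|G\|\le C,&&\|G-I\|_F\le C\sqrt n(\ell^{-1/4}+\|\hat h\|),\\&\|L\|\le C(E_J(\hat h)+E_J(\hat w)),&&\|L\|_F\le C\sqrt n\|\hat h\|.\end{aligned}\tag{4.5}$$
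*If $|\hat w|_J\le\sqrt\ell$, then also*
$$\Big\|N(w)-N(\hat w)-L\Delta-\frac1mG(\zeta a_r)\Big\|\le C\sqrt\ell\,\Lambda_1(\Lambda_1+|\Delta|_J).\tag{4.6}$$

*Proof.* Moving measurement $r$ to the right side of the equation for $w$ gives
$$H_J(h,\mu)(w-\hat w)=p+\frac{\zeta a_r}m,\tag{4.7}$$
$$p=\mu h-\hat\mu\hat h+q_J(h)-q_J(\hat h)-\big(H_J(h,\mu)-H_J(\hat h,\hat\mu)\big)\hat w.$$
Let $R,\hat R\in\mathbb R^m$ be the two residual vectors divided by $\sqrt{2m}$, with $\hat R_r=0$. Then $\mu=\theta\|R\|$ and $\hat\mu=\theta\|\hat R\|$. On $J$, the squared norm of $R-\hat R$ equals $\langle\Delta,\Psi_J(x+\frac{h+\hat h}2)\Delta\rangle\le5\|\Delta\|^2$. Also $|R_r|\le C|u|/\sqrt n$. Hence $|\mu-\hat\mu|\le\|R-\hat R\|\le C\Lambda$, and similarly $|\dot\mu|\le C\|\Delta\|$.

At an admissible point $h'$, the derivative of $q_J$ has the form in Lemma 3.3, with $\|\lambda_j\|\le3\omega_j|h'[j]|$. The derivative of $\Psi_J(x+\cdot)\hat w$ has the same form, with $\|\lambda_j\|\le4\omega_j|\hat w[j]|$. The term $\mathrm iz\otimes\mathrm iz$ contributes an operator of norm $O(\|\hat w\|)$. Together with Lemma 3.4, these facts give (4.5). Integrating them along the segment from $\hat h$ to $h$ gives (4.4).

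For (4.6), first suppose $\hat h\ne0$. We use
$$0\le\|R\|-\|\hat R\|-\frac{\hat R\cdot(R-\hat R)}{\|\hat R\|}\le\frac{\|R-\hat R\|^2}{2\|\hat R\|}.$$
On $J$, the part of $R-\hat R$ that is nonlinear in $\Delta$ has norm $O(|\Delta|_J\|\Delta\|)$. Since $\|\hat h-\hat w\|\le2\|\hat h\|\le4\|\hat R\|$, we get
$$|\mu-\hat\mu-\dot\mu|\,\|\hat h-\hat w\|\le C\Lambda(\Lambda+|\Delta|_J).$$
This also holds when $\hat h=0$, because then $\hat w=0$.

The Taylor remainders of $q_J$ and $\Psi_J(x+\cdot)\hat w$ have the form $\frac1m\sum_{j\in J}c_ja_j$ with $|c_j|\le C\sqrt\ell|\Delta[j]|^2$. By (3.1), their norms are $O(\sqrt\ell|\Delta|_J\|\Delta\|)$. The other remainders in $p$ are $O(\Lambda^2)$. Finally, the right side of (4.7) is $O(\Lambda_1)$, the inverses of $H_J(h,\mu)$ and $H_J(\hat h,\hat\mu)$ differ by $O(\Lambda+|\Delta|_J)$, and linearizing $N$ costs $O(\Lambda_1^2)$. This proves (4.6). □

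We follow the iteration up to the time
$$K=\lceil7\log\ell\rceil.$$
Let $\hat h_k$ be the errors of Algorithm 1 run with all sums restricted to $J$, and put $\Delta_k=h_k-\hat h_k$ and $u_k=h_k[r]$. The construction above, applied to $(h_k,\hat h_k)$, defines $w_{k+1},\hat w_{k+1},\zeta_{k+1},G_{k+1}$ and $L_k$. For the initialization, let $\hat Y=Y-y_ra_ra_r^*/m$ have largest eigenvalue $\hat\lambda$, and put
$$G_0=N'(\hat h_0)(\hat\lambda I-\hat Y)^\dagger,\qquad\zeta_0=y_r(t_r+u_0).$$
Define remainders $\xi_k$ by $\Delta_k=L_{k-1}\Delta_{k-1}+G_k(\zeta_ka_r)/m+\xi_k$, where the first term is absent for $k=0$. With $T_{ki}=L_{k-1}\cdots L_iG_i$ and $T_{kk}=G_k$,
$$\Delta_k=\frac1m\sum_{i\le k}T_{ki}(\zeta_ia_r)+\sum_{i\le k}L_{k-1}\cdots L_i\,\xi_i.\tag{4.8}$$
The objects $\hat h_k,\hat w_k,T_{ki}$ are functions of $(a_j)_{j\ne r}$. We set them to zero wherever their formulas are undefined. The proofs below show that this does not occur for the data we consider.

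Call the data *regular* if (R1)–(R4) and the following property hold.

- **(R5)** For all $r$, $0\le i\le k\le K$, $p\in\{\hat h_k,\hat w_{k+1}\}$, $T\in\{T_{ki},G_k-I\}$ and $\zeta\in\mathbb C$,
$$|p[r]|\le C\sqrt\ell\|p\|,\quad\|T(\zeta a_r)\|\le C|\zeta|(\|T\|_F+\sqrt\ell\|T\|),\quad|T(\zeta a_r)|_J\le C|\zeta|\sqrt{n\ell}\,\|T\|.$$

The *shift* $\mathcal S_r$ replaces $y_r$ by $y_r+1/\ell$ and $a_r$ by $\sqrt{y_r+1/\ell}\,x+b_r$. It leaves the other measurements unchanged. Since $y_r$ is exponential, every measurable set $\mathcal B$ of data satisfies
$$\mathbb P(\mathcal S_r\mathcal B)=e^{-1/\ell}\,\mathbb P(\mathcal B).\tag{4.9}$$

**Lemma 4.4.** *With probability $1-o(1)$, the data and all their $m$ shifts are regular.*

*Proof.* Condition on $(a_j)_{j\ne r}$. By real linearity it suffices to check (R5) for $\zeta\in\{1,\mathrm i\}$. Apply Gaussian concentration to $b_r$, together with the tail bounds $t_r\le C\sqrt\ell$ and $\|a_j\|\le C\sqrt n$. A union bound shows that (R5) fails with probability at most $m^{-5}$. By (4.9), a given shift violates (R4) or (R5) with probability at most $4m^{-5}$, and we can sum over $r$.

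The proof of Lemma 3.2 also gives (R1)–(R3) with all upper bounds halved, after enlarging $C$. A shift moves $t_r$ by at most $\ell^{-1/2}$. It changes $Y$ and $H_0$ by $o(1)$ in Frobenius norm, and $Yx$ by at most $\ell^Cn^{-1/2}$. So the halved bounds imply (R1)–(R3) for every shift. □

The remaining lemmas are deterministic statements about regular data.

**Lemma 4.5.** *For every $r$, we have $\|h_0\|,\|\hat h_0\|\le C\alpha^{-1/2}$, and*
$$|\zeta_0|\le C\ell^{3/2},\qquad\|\xi_0\|\le\ell^C/n,\qquad\|G_0\|\le C,\qquad\|G_0-I\|_F=o(\sqrt n).$$

*Proof.* Both $Y$ and $\hat Y$ have one eigenvalue within $3\epsilon$ of $2$, and all others within $3\epsilon$ of $1$. Both map $x$ to $2x+O(\alpha^{-1/2})$. Hence their largest eigenvalues $\lambda,\hat\lambda$ are $2+O(\alpha^{-1/2})$. Their unit leading eigenvectors $v,\hat v$, chosen with $x^*\hat v>0$ and $\hat v^*v>0$, are $x+O(\alpha^{-1/2})$.

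By (R1) and (R2), the norms $\rho,\hat\rho$ of the two initial points are $1+O(\alpha^{-1/2})$ and differ by $O(\ell/m)$. This bounds $h_0$ and $\hat h_0$. The bounds on $G_0$ follow from the spectral gap and $\|\hat Y-I\|_F=o(\sqrt n)$.

Let $P=I-\hat v\hat v^*$. The eigenvalue equation is
$$(\lambda I-\hat Y)v=y_rv[r]\,a_r/m.\tag{4.10}$$
It gives $\|Pv\|\le2y_r|v[r]|\|a_r\|/m$, and hence $|v[r]|\le|\hat v[r]|+C\epsilon|v[r]|$. By (R5), $|v[r]|\le C\sqrt\ell$. This bounds $\zeta_0$, and gives $\|Pv\|\le\ell^C/\sqrt n$ and $1-\hat v^*v\le\ell^C/n$. Multiplying (4.10) by $\hat v^*$ gives $|\lambda-\hat\lambda|\le\ell^C/n$. Thus
$$\rho v=\hat\rho\hat v+\frac1m(\hat\lambda I-\hat Y)^\dagger\big(y_r\rho v[r]\,a_r\big)+O(\ell^C/n).$$
Apply $N(\cdot-x)$ and linearize at $\hat\rho\hat v$. Since $\arg(x^*v)=O(\ell^C/\sqrt n)$, replacing $\rho v[r]$ by $t_r+u_0$ costs another $O(\ell^C/n)$. □

**Lemma 4.6.** *For all $r$ and $k\le K$, the vectors $h_k,\hat h_k$ are admissible. Each of $E(h_k),E(\hat h_k)$ and, for $k\ge1$, $E(w_k),E(\hat w_k)$ is at most $(C\kappa^{-2})^{2^k}$.*

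*Proof.* Put $\eta_k=\max_r(\|\hat h_k\|+\beta\sqrt n\|\Delta_k\|)$. For each $r$, (R5) gives $|h_k[r]|\le C\sqrt\ell\|\hat h_k\|+C\sqrt n\|\Delta_k\|$. With (3.1), this yields $E(h_k),E(\hat h_k)\le C\eta_k$. The vectors are therefore admissible as long as $\eta_k\le C\kappa^{-2}$. Lemma 4.5 and (2.2) give $\eta_0\le C\kappa^{-2}$.

Suppose $\eta_k\le\eta_0$, and put $\eta=\max_r(\|\hat w_{k+1}\|+\beta\sqrt n\|w_{k+1}-\hat w_{k+1}\|)$. In the same way, $E(w_{k+1}),E(\hat w_{k+1})\le C\eta$. Then (4.3) gives $\beta|\zeta_{k+1}|/\alpha\le C\eta_k^2+C\epsilon\eta$. Also $\beta\sqrt n\Lambda\le C\eta_k$. By (3.3) and (4.4),
$$\eta\le C\eta_k^2+C(\eta_k+\eta)\eta_k+C\epsilon\eta.$$
Hence $\eta\le C\eta_k^2$. Since $N$ is Lipschitz, $\eta_{k+1}\le C\eta_k^2$, and the lemma follows by induction. □

We now obtain two-sided estimates. Put $\tau_j=t_j/\sqrt\ell$ and
$$U_k=\max_j\tau_j|h_k[j]|,\qquad M_{ki}\zeta=\frac1ma_r^*T_{ki}(\zeta a_r).$$
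Thus $M_{ki}$ is a real-linear map on $\mathbb C$. Let $\nu=C\kappa^2\alpha^{-1/2}$ with $C$ large. By (2.2), $\nu=o(1)$.

**Lemma 4.7.** *There is an absolute constant $B$ such that the following statements hold for all $r$ and $k\le K$.*

**(a)** *We have $\beta U_0=(1+O(\epsilon))\kappa^{-2}$ and $u_0=t_r^3/(\alpha-y_r)+o(U_0)$. For $k\ge1$,*
$$U_k=(1+O(\epsilon))\beta U_{k-1}^2,\qquad u_k=\gamma(t_r+u_{k-1})|u_{k-1}|^2+o(U_k).$$

**(b)** $|u_k|\le2U_k$. *If $\tau_r\le\frac12$, then $|u_k|\le(\tau_r+\sqrt\epsilon)U_k$.*

**(c)** $\|h_k\|\le\nu\epsilon^{k/4}\beta U_k$.

**(d)** $|\zeta_k|\le3\alpha U_k$ *and* $\|\xi_k\|\le\ell^{B(k+1)}U_k/n$.

**(e)** $\|\Delta_k\|+|\Delta_k|_J\le n^{-1/3}U_k$. *For $k\ge1$, also $\|w_k-\hat w_k\|\le n^{-1/3}U_k$ and $\sqrt\ell\|w_k\|=o(U_k)$.*

**(f)** *We have $\|T_{ki}\|\le\ell^CU_k/U_i$, $\ \alpha M_{kk}=I+o(1)$, $\ \sum_{i<k}\alpha U_i\|M_{ki}\|=o(U_k)$, and*
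$$u_k=\hat h_k[r]+\sum_{i\le k}M_{ki}\zeta_i+O(n^{-1/3}U_k).$$

*Proof.* We use induction on $k$, for all $r$ at once. The induction hypothesis consists only of the explicit inequalities in (b)–(e) and
$$0.9\,\beta U_{k-1}^2\le U_k\le1.1\,\beta U_{k-1}^2.\tag{4.11}$$
The terms $O(\epsilon)$ and $o(1)$ are derived afresh at each step, so they do not accumulate. Note that $KC^K\le\ell^C$, that $\ell^{B(K+2)}=n^{o(1)}$, and that $\epsilon^{-K}$ is at most a fixed power of $\ell$. The estimate $\alpha M_{kk}=I+o(1)$ holds for all $k\le K$ by (R2), (R5), (4.5) and Lemma 4.5, since $\|\hat h_k\|\le\|\hat h_0\|$ by (3.3).

1) *The case $k=0$.* By (R5) and Lemma 4.5, $|\hat h_0[r]|\le C\sqrt{\ell/\alpha}=o(\ell^{3/2}/\alpha)$. Multiplying (4.8) by $a_r^*$ gives
$$u_0=y_r(t_r+u_0)/\alpha+o(\ell^{3/2}/\alpha).$$
Solving for $u_0$ proves (a), and gives $|u_0|=(\tau_r^3+O(\epsilon))\ell^{3/2}/\alpha$. In particular, $1\le U_0\le2\epsilon\sqrt\ell$. Statements (b)–(f) follow from this, Lemma 4.5 and (R5).

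2) *Linearization.* Assume the hypothesis up to time $k<K$, and put $\tilde U=\beta U_k^2$. By (4.11), the $U_i$ decrease and $\beta U_i\ge(\kappa^{-2}/2)^{2^i}$. Lemma 4.6 therefore gives
$$E(w_{i+1}),\ E(\hat w_{i+1})\le\beta U_i\qquad(i\le k).\tag{4.12}$$
By (b), (c) and (e), we have $E(h_i),E_J(\hat h_i)\le C\beta U_i$ and $\|\hat h_i\|\le2\nu\epsilon^{i/4}\beta U_i$. So (4.5) gives
$$\|L_i\|\le C\beta U_i,\qquad\|L_i\|_F\le C\sqrt n\,\nu\epsilon^{i/4}\beta U_i.$$
The products telescope by (4.11). For $i\le k$ we obtain $\|L_{k-1}\cdots L_i\|\le C^kU_k/U_i$, and
$$\|T_{k+1,i}\|\le C^{k+1}\frac{\tilde U}{U_i},\qquad\|T_{k+1,i}\|_F\le C^{k+1}\sqrt n\,\nu\epsilon^{k/4}\frac{\tilde U}{U_i}.\tag{4.13}$$

By (d), the second sum in (4.8) has norm at most $\ell^{B(k+1)+C}U_k/n$. By (d) and (R5), both $\|\cdot\|$ and $|\cdot|_J$ of the first sum are at most $\ell^CU_k/\sqrt n$. Hence
$$\|\Delta_k\|\le\ell^C\frac{U_k}{\sqrt n},\qquad|\Delta_k|_J\le\ell^{B(k+1)+C}\frac{U_k}{\sqrt n},\tag{4.14}$$
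where $C$ does not depend on $B$. By (4.3) and (4.12), $|\zeta_{k+1}|\le C\ell U_k$, so $\Lambda_1\le\ell^CU_k/\sqrt n$. If $B$ is large enough, (4.6) now yields
$$\|\xi_{k+1}\|\le\ell^{B(k+1)+C}\frac{U_k^2}n\le\frac12\ell^{B(k+2)}\frac{\tilde U}n.\tag{4.15}$$

3) *The scalar equation.* Multiply (4.8) at time $k+1$ by $a_r^*$. By (d) and (4.15),
$$u_{k+1}=\hat h_{k+1}[r]+\sum_{i\le k+1}M_{k+1,i}\zeta_i+O(n^{-1/3}\tilde U).\tag{4.16}$$
By (R5) and (4.13), and because $\epsilon$ is small,
$$\sum_{i\le k}\alpha U_i\|M_{k+1,i}\|\le C^{k+1}\big(\nu\epsilon^{k/4}+\sqrt{\ell/n}\big)\tilde U=o(\tilde U).\tag{4.17}$$
By (3.3), $\sqrt\ell(\|w_{k+1}\|+\|\hat w_{k+1}\|)\le C\nu\tilde U$. Thus $\hat h_{k+1}[r]=o(\tilde U)$ by (R5). Moreover,
$$w_{k+1}[r]=e^{\mathrm i\phi}(t_r+u_{k+1})-t_r,\qquad\phi=\arg(1+x^*w_{k+1}),\tag{4.18}$$
so $w_{k+1}[r]=u_{k+1}+o(\tilde U)$.

Equation (4.16) therefore says that $\zeta_{k+1}=\alpha u_{k+1}+o(\alpha|u_{k+1}|+\alpha\tilde U)$. Inserting (4.3), with $s=t_r+u_k$, gives
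$$\alpha u_{k+1}+2\operatorname{Re}(\bar su_{k+1})s=|u_k|^2s+o(\alpha|u_{k+1}|+\alpha\tilde U).$$
The map on the left is $\alpha I+2s\otimes s\succeq\alpha I$, and $s$ is an eigenvector with eigenvalue $\alpha+2|s|^2$. Hence
$$u_{k+1}=\gamma(s)|u_k|^2+o(\tilde U),\qquad\zeta_{k+1}=\alpha u_{k+1}+o(\alpha\tilde U).\tag{4.19}$$

4) *Closing the induction.* Since $|u_k|\le4\epsilon\sqrt\ell$, we have $\gamma(s)=\beta(\tau_r+O(\epsilon))$. Therefore
$$|u_{k+1}|=\beta\tau_r|u_k|^2+O(\epsilon\tilde U).\tag{4.20}$$
Multiplying by $\tau_r$ and maximizing over $r$ gives $U_{k+1}=(1+O(\epsilon))\tilde U$. This proves (a) and (4.11) at time $k+1$.

If $\tau_r>\frac12$, then (b) holds by the definition of $U_{k+1}$. Otherwise $|u_k|\le0.6U_k$, and (b) follows from (4.20). Statement (d) follows from (4.15) and (4.19), and (f) from (4.13), (4.16) and (4.17). The derivation of (4.14) now applies at time $k+1$, and (4.4) gives $\|w_{k+1}-\hat w_{k+1}\|\le\ell^CU_{k+1}/\sqrt n$. This proves (e).

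For (c), split $q(h_k)$ according to whether $y_j\le\epsilon\ell$. On those indices $|h_k[j]|\le2\sqrt\epsilon U_k$ by (b), and we use Lemma 3.3. There are at most $3m^{1-\epsilon}$ other indices, and for them we use (3.1). Thus
$$\|h_{k+1}\|\le C(\nu+\sqrt\epsilon)\beta U_k\|h_k\|+C\sqrt\ell\,m^{-\epsilon/2}U_k^2\le\nu\epsilon^{(k+1)/4}\beta U_{k+1}.\qquad\square$$

Call the smallest index that attains the maximum in $U_K$ the *leader*.

**Lemma 4.8.** *If $r$ is the leader, then $\tau_r|u_k|\ge0.9U_k$ for all $k\le K$, and $\tau_r=1+o(1)$.*

*Proof.* By (4.20), the ratio $P_k=\tau_r|u_k|/U_k$ satisfies $P_{k+1}=P_k^2+O(\epsilon)$. Once it is at most $0.9$, it stays at most $0.9$. Since $P_K=1$, the first claim follows.

For $0\le t\le2\sqrt\ell$, define $\psi_0(t)=t^3/(\alpha-t^2)$ and $\psi_{k+1}(t)=\gamma(t+\psi_k(t))\psi_k(t)^2$. These values lie in $[0,\sqrt\ell]$. For each fixed $k$, Lemma 4.7(a) gives $h_k[j]=\psi_k(t_j)+o(U_k)$ for all $j$. Let $t_*=\max_jt_j$. Since $\gamma$ is increasing, induction gives $\psi_k(t_r)/\psi_k(t_*)\le(t_r/t_*)^{3\cdot2^k}$. Also $\psi_k(t_*)\le(1+o(1))U_k$. Hence
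$$0.9\le P_k\le(t_r/t_*)^{3\cdot2^k}+o(1)$$
for every fixed $k$. This forces $t_r/t_*\to1$, and (R1) completes the proof. □

The leader could still be nearly tied with other indices. The next lemma shows that a shift breaks any such tie. Call $r$ *dominant* if
$$\max_{j\ne r}|h_K[j]|\le3n^{-1/3}|h_K[r]|.\tag{4.21}$$
Since $U_K>0$, regular data have at most one dominant index. It is then the leader, because the leader has $\tau_r=1+o(1)$ and, by Lemma 4.7(b), no coordinate of $h_K$ exceeds $2U_K$ in modulus.

**Lemma 4.9.** *Suppose that the data and their shift by $\mathcal S_r$ are regular, and that $r$ is the leader of the original data. Then $r$ is dominant for the shifted data.*

*Proof.* Primes refer to the shifted data. Write $t=t_r$ and $t'=(1+\sigma)t$. By Lemma 4.8, $\sigma=(1+o(1))/(2\ell^2)$ and $|u_k|\asymp U_k$. The objects $\hat h_k,\hat w_k,T_{ki}$ are the same for both data sets. By Lemma 4.7(b) and (e),
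$$|h_k'|_J\le2U_k+n^{-1/3}(U_k+U_k').\tag{4.22}$$
The shift changes $\hat h_k[r]$ by $\sigma t\,x^*\hat h_k=o(\sigma U_k)$, and $M_{ki}$ by $O(\|T_{ki}\|\sqrt n/m)$. Subtracting the two instances of Lemma 4.7(f) therefore gives
$$u_k'-u_k=\sum_{i\le k}M_{ki}(\zeta_i'-\zeta_i)+o(\sigma U_k)\qquad\text{whenever }U_k'\le CU_k.\tag{4.23}$$

Put $\pi_k=|u_k'/u_k|-1$, $\Gamma_0=3\sigma$ and $\Gamma_{k+1}=(1+\sigma)(1+\pi_k)^2-1$. We claim that, as long as $\pi_0,\dots,\pi_{k-1}\le1$,
$$u_k'-u_k=(1+O(\epsilon))\Gamma_ku_k,\qquad\zeta_k'-\zeta_k=(1+O(\epsilon))\Gamma_k\alpha u_k.\tag{4.24}$$
Here the terms $O(\epsilon)$ may be complex. The claim implies $\pi_k=(1+O(\epsilon))\Gamma_k$, and hence
$$\pi_0\ge\sigma,\quad\pi_k\ge1.5\pi_{k-1},\quad|u_k'-u_k|\le2\pi_k|u_k|,\quad|\zeta_k'-\zeta_k|\le2\pi_k\alpha|u_k|.\tag{4.25}$$
Only (4.25) is used as the induction hypothesis.

For $k=0$, we have $U_0'\le CU_0$, $u_0=(1+O(\epsilon))t^3/\alpha$, and
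$$\zeta_0'-\zeta_0=(1+O(\epsilon))3\sigma t^3+O(\ell|u_0'-u_0|).$$
Since $\ell/\alpha\le\epsilon$, (4.23) gives (4.24).

Suppose that (4.25) holds up to time $k$ and that $\pi_k\le1$. By (4.22) and (4.11), $U_{k+1}'\le CU_{k+1}$. Also $2\pi_k\le\Gamma_{k+1}\le7\pi_k$. We compare the two terms of $\zeta_{k+1}$ in (4.3) separately.

With $s=t+u_k$, we have $s'/s=1+\sigma+O(\epsilon\pi_k)$. By Lemma 4.7(a), $|u_k|^2s=(1+O(\epsilon))\alpha u_{k+1}$. So
$$|u_k'|^2s'-|u_k|^2s=(1+O(\epsilon))\Gamma_{k+1}\alpha u_{k+1}.$$
In (4.18), Lemma 4.7(e) gives $|\phi'-\phi|\le Cn^{-1/3}U_{k+1}$ and $t|\phi|=o(U_{k+1})$. Thus the shift changes $w_{k+1}[r]$ by at most $|u_{k+1}'-u_{k+1}|+o(\sigma U_{k+1})$. It therefore changes $2\operatorname{Re}(\bar s\,w_{k+1}[r])s$ by $O(\ell|u_{k+1}'-u_{k+1}|+\ell\pi_kU_{k+1})$. Altogether,
$$\frac{\zeta_{k+1}'-\zeta_{k+1}}\alpha=(1+O(\epsilon))\Gamma_{k+1}u_{k+1}+O(\epsilon|u_{k+1}'-u_{k+1}|).$$
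In (4.23) at time $k+1$, the terms with $i\le k$ sum to $o(\pi_kU_{k+1})$, by (4.25) and Lemma 4.7(f). Since $\alpha M_{k+1,k+1}=I+o(1)$, this proves (4.24) at time $k+1$.

By (4.25) and $5\log1.5>2$, there is a time $k_1\le5\log\ell$ with $\pi_{k_1}>1$. Lemma 4.8 then gives $U_{k_1}'\ge1.8U_{k_1}$. By (4.11) for both data sets,
$$0.8\,\frac{U_{k+1}'}{U_{k+1}}\ge\Big(0.8\,\frac{U_k'}{U_k}\Big)^2.$$
Since $2^{K-k_1}\ge\ell^{1.38}$, we obtain $U_K'/U_K\ge1.44^{\ell^{1.38}}\ge n$. By (4.22), $|h_K'|_J\le2n^{-1/3}U_K'$. Hence $U_K'=\tau_r'|u_K'|$, and (4.21) follows. □

### 4.2. Proof of Theorem 4.1

1) *A dominant index exists.* Let $\mathcal B_r$ be the event that the data and all their shifts are regular and that $r$ is the leader. Let $\mathcal A_r$ be the event that the data are regular and $r$ is dominant. The events $\mathcal A_r$ are disjoint, and $\mathcal S_r\mathcal B_r\subset\mathcal A_r$ by Lemma 4.9. By (4.9) and Lemma 4.4,
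$$\mathbb P\Big(\bigcup_r\mathcal A_r\Big)=\sum_r\mathbb P(\mathcal A_r)\ge e^{-1/\ell}\sum_r\mathbb P(\mathcal B_r)=1-o(1).$$
We now work on one of the events $\mathcal A_r$. Lemma 4.8 gives $y_r=(1+o(1))\log n$, and hence $\gamma(t_r)=(1+o(1))Q/\sqrt n$.

2) *Convergence.* By Lemma 4.6, $\|h_k\|\le4^{-2^k}$ for $k\le K$. Since $2^K\ge\ell^4$, this gives $\sqrt n\|h_K\|\le2^{-2^K}$. For $k\ge K$, the bound of Theorem 3.1 and $2Q\le\sqrt n$ give $\sqrt n\|h_{k+1}\|\le(\sqrt n\|h_k\|)^2$. Thus $\|h_k\|\le2^{-2^k}$ for all $k$, and $\|h_k\|\le n^{-1/2}$ for $k\ge K$.

3) *Alignment at time $K+1$.* By Lemma 3.4, $\|h_K\|^2\le2f_J(x+h_K)\le C\ell|h_K|_J^2$. By (3.1), $\|q_J(h_K)\|\le C\sqrt\ell|h_K|_J^2$. Dominance therefore gives
$$\mu h_K+q(h_K)=\frac{|u_K|^2(t_r+u_K)}ma_r+O(\ell n^{-2/3}|u_K|^2)=\frac{|u_K|^2t_r}m\big(a_r+o(\sqrt n)\big).$$
Here $u_K\ne0$ and $H(h_K,\mu)=H_0+o(1)$. By (3.3) and (3.6) with $S=\{r\}$, the vector $h_{K+1}$ is a positive multiple of $a_r+o(\sqrt n)$.

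4) *Alignment persists.* For $k>K$, let $\delta_k$ be the sine of the angle between $h_k$ and the line $\mathbb Ca_r$. Then $\delta_{K+1}=o(1)$, and
$$|h_k[r]|^2=(1-\delta_k^2+o(1))n\|h_k\|^2.$$
Suppose that $h_k\ne0$ and $\delta_k\le\frac14$. Then $r$ belongs to the set $S$ of Lemma 3.5. By (3.7), the squares $|h_k[j]|^2$ over the other indices of $S$ sum to at most $(\delta_k^2+o(1))n\|h_k\|^2$. So (3.5) gives
$$h_{k+1}=\frac{Q\|h_k\|^2}{\sqrt n}\big((1-\delta_k^2)a_r+p_k\big),\qquad\|p_k\|\le(\delta_k^2+o(1))\sqrt n.\tag{4.26}$$
Hence $h_{k+1}\ne0$ and $\delta_{k+1}\le2\delta_k^2+o(1)\le\delta_k/2+o(1)$, with a term $o(1)$ that does not depend on $k$. It follows that $\sup_{k>K}\delta_k=o(1)$, which is (4.1). Taking norms in (4.26) gives (4.2). Finally, $K+1\le8\log\log n$ for large $n$. □

## 5. Conclusion and future work

For noiseless Gaussian measurements with $c_0n\log n\le m=o(n\log^{4/3}n)$, the quadratic convergence constant of the exact LM step with $\mu=\theta\sqrt f$ is asymptotic to $\sqrt{n\log n}/(m/n+2\log n)$, for every $\theta\in[0,1]$. The trajectory from the spectral initialization attains this constant, because its error concentrates on one sampling vector.

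The result is asymptotic, and it limits one-step estimates rather than iteration counts. Indeed, Theorem 4.1 also gives relative accuracy $\varepsilon$ after $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps. For the spectral initial point and our range of $m$, this confirms that the simple rule $\mu_k=\sqrt{f(z_k)}$ suffices, as asked in [9].

Two questions remain. First, the restriction $m=o(n\log^{4/3}n)$ is what makes $\|h_0\|$ small compared with $\beta U_0$, and we do not know whether it is necessary. Second, our lower bound uses the bias of the untruncated spectral estimator. It does not cover truncated initializations, or the trajectory that first passes through the heavily regularized stage of [9].
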